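Claude

*Autonomous unpublished manuscript*

LETTER

# Eta-Boost Without a Stopping Rule

**Boosting is usually stopped early or penalized, because it eventually fits the noise in the labels. This letter asks what happens when eta-boost, whose loss function is unbounded from below, is never stopped. For greedy boosting of decision stumps on noisy data, in any fixed dimension and for any fixed $\eta$, we prove that all iterates after a polylogarithmic number of rounds lie within $O((\log\log n)^3/\log n)$ of the best additive predictor. The rate is sharp up to the iterated logarithms. The cause is the label noise itself: chance runs of equal labels impose an implicit $\ell_1$ penalty of order $\log n$. In contrast, every smooth loss function that is bounded from below, including the most B-robust modification of eta-boost, is inconsistent without stopping. On noise-free data, eta-boost can fail at every round.**

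## 1 Introduction

Boosting builds a predictor by coordinate descent on an empirical risk (Freund & Schapire, 1997; Friedman, Hastie, & Tibshirani, 2000). The loss function is almost always bounded from below. Kanamori, Takenouchi, Eguchi, and Murata (2007) omit this requirement in their study of robust boosting, in order to include

$$L_\eta(z)=(1-\eta)e^z+\eta z,\qquad 0<\eta<1. \tag{1.1}$$

This loss function defines the eta-boost algorithm of Takenouchi and Eguchi (2004), and its associated model describes mislabels near the decision boundary. Kanamori et al. transform it into a most B-robust loss function with the same model and compare the two using decision stumps.

Stumps separate every sample with distinct coordinates. Hence the empirical risk of eta-boost has infimum $-\infty$, and its gradient stays away from zero. What does the algorithm estimate if it is left running?

One would expect it to overfit. Adaboost can be inconsistent when run forever (Jiang, 2002), and the standard consistency theorems use early stopping (Jiang, 2004; Zhang & Yu, 2005; Bartlett & Traskin, 2007; Telgarsky, 2013) or a constraint on the coefficients (Lugosi & Vayatis, 2004). Biau and Cadre (2017) allow infinitely many rounds, but they regularize through an $L^2$ penalty or the size of the hypothesis class. Another line of work asks when fitting the sample exactly is harmless (Wyner, Olson, Bleich, & Mease, 2017; Su, Li, & Liu, 2026).

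We show that eta-boost with greedy steps needs none of these devices. The loss function is fixed, all stumps are available, and the line search is exact. Nevertheless, the algorithm is consistent uniformly over all late rounds. The robust transformation destroys this property.

The closest observation known to us is due to Long and Servedio (2022). They note that under the linear loss, which is the case $\eta=1$, coordinate descent keeps selecting the same hypothesis, and they show that this loss can be inaccurate on clean data. For $\eta<1$, we find that unboundedness becomes a regularizer whose strength is set by the longest runs of equal labels. The logarithmic length of such runs is classical (Erdős & Rényi, 1970), and Davies and Kovac (2001) used runs as an explicit criterion in regression.

Sections 2 and 3 describe the algorithms and their target. Section 4 states the results and explains the implicit penalty. Section 5 gives two examples, and section 6 concludes. The longer proofs are in the appendixes.

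## 2 Boosting Algorithms

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent samples from a distribution on $[0,1]^d\times\{1,-1\}$ with a density. Sort the samples along axis $k$, and let $t_{k,j}$ be the midpoint between the $j$th and $(j+1)$th values. Put $t_{k,0}=0$ and $t_{k,n}=1$. The intervals between consecutive thresholds are called *cells*.

For $0<j<n$, the stump $h_{k,j}$ equals $1$ where the $k$th coordinate is below $t_{k,j}$ and $-1$ elsewhere. Put $h_{k,0}=-1$ and $h_{k,n}=1$, and let $\mathcal H$ consist of all $\pm h_{k,j}$.

Throughout, a loss function $L$ is convex, strictly increasing, and continuously differentiable. The empirical risk and the residuals of a predictor $H$ are

$$R(H)=\sum_{i=1}^nL(-y_iH(x_i)),\qquad r_i(H)=y_iL'(-y_iH(x_i)).$$

Write $\langle r,f\rangle=\sum_ir_if(x_i)$. The *edge* of $h$ is $\langle r(H),h\rangle$, and $g(H)$ denotes the largest edge in $\mathcal H$.

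Boosting starts from $H_0=0$ and sets $H_m=H_{m-1}+\alpha_mh^{(m)}$ with $\alpha_m\ge0$. There are two usual ways to choose the update, with ties broken arbitrarily:

**G:** The pair $(h^{(m)},\alpha_m)$ minimizes $R(H_{m-1}+\alpha h)$.

**W:** The stump $h^{(m)}$ has the largest edge, that is, the least weighted error, and $\alpha_m$ is found by exact line search.

The rules coincide for Adaboost. Rule G is the greedy form common in consistency theory. Rule W is the algorithm of Kanamori et al. (2007) with an exact weak learner. We write

$$\delta_m=R(H_{m-1})-R(H_m),\qquad g_m=g(H_{m-1}).$$

**Definition 1 (Segment and Run).** *The segment $I=(j',j]$ on axis $k$ is the set of samples with ranks $j'+1,\dots,j$ on that axis. It is a run if all its labels have the same value $\sigma$. In that case, the stumps $\sigma h_{k,j}$ and $-\sigma h_{k,j'}$ are said to enclose it.*

On the sample, $h_{k,j}-h_{k,j'}$ is twice the indicator of $I$. Therefore every segment, including a single sample, satisfies

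$$\Big|\sum_{i\in I}r_i(H)\Big|\le g(H). \tag{2.1}$$

## 3 The Target of Eta-Boost

We use one condition on the distribution.

**A1:** The joint density $q_y(x)$ of $(x,y)$ is positive and Lipschitz continuous on $[0,1]^d$ for both labels.

Thus the labels are noisy everywhere. The coordinates may be dependent, and no model is assumed to be correct.

The letters $c$ and $C$ denote positive constants that depend only on $d$, $\eta$, and the distribution, and they may change from line to line. "With high probability" means with probability tending to one as $n\to\infty$. Under A1, with high probability every stump errs on at least $cn$ samples, so all the line searches considered below have solutions.

A combination of stumps is *additive*: it is a sum of functions of single coordinates. The following lemma, proved in appendix A, identifies the target.

**Lemma 1.** *Under A1, the risk $\mathbb E\,L_\eta(-yH(x))$ has a unique minimizer $H^*$ among square-integrable additive functions. Its components are Lipschitz continuous. The variable $yL_\eta'(-yH^*(x))$ has conditional mean zero given any one coordinate of $x$.*

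We measure the error of a predictor by

$$\Delta(H)=\int_{[0,1]^d}\min\{1,|H(x)-H^*(x)|\}\,dx.$$

The truncation allows the iterates to diverge on small sets. The model associated with $L_\eta$ is the contamination model

$$P_\eta(y|x,H)=\frac{(1-\eta)e^{yH(x)}+\eta}{(1-\eta)(e^{H(x)}+e^{-H(x)})+2\eta}. \tag{3.1}$$

If $P(y|x)$ has this form with $H$ additive, then $H$ minimizes the risk pointwise, and so $H^*=H$.

## 4 Boosting Without Stopping

**4.1 Loss Functions Bounded from Below.** We first record the usual behavior. The next theorem is in the spirit of the examples of Jiang (2002) and holds in every dimension. It is proved in appendix B.

**Theorem 1.** *Assume A1, and suppose that $P(1|x)$ is not identically $1/2$. With high probability, the following holds for both rules and every loss function that is bounded from below: for all sufficiently large $m$, the error rate of $\operatorname{sign}(H_m)$ exceeds the Bayes error by at least $c$. For Adaboost, this holds for all $m>2n^2\log n$.*

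The theorem covers Adaboost, Logitboost, and Madaboost. It also covers robust eta-boost, whose derivative at $z<0$ is $L_\eta'(z)/L_\eta'(-z)\le e^z/(1-\eta)$.

**4.2 The Implicit Penalty.** The loss function $L_\eta$ behaves differently because $L_\eta'>\eta$. Its effect appears when two consecutive rounds are considered together.

**Lemma 2.** *Run eta-boost with rule G. If $h^{(m)}$ is one of the two stumps enclosing a run $I$, then*

$$\delta_m+\delta_{m+1}\ge2\eta|I|\,\alpha_m.$$

**Proof.** Let $h'$ be the other stump. The predictor $H_m+\alpha_mh'$ is a candidate in round $m+1$. Compared with $H_{m-1}$, it increases every margin in $I$ by $2\alpha_m$ and leaves the other margins unchanged. Its risk is therefore at most $R(H_{m-1})-2\eta|I|\alpha_m$. ∎

We show in appendix C that nearly the same inequality holds when the threshold of $h^{(m)}$ is only close to a run. Under A1, every threshold is close to a run whose length is of order $\log n$. Summing over the rounds gives, up to a small remainder,

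$$R(H_m)+\sum_{m_0<t\le m}\alpha_t\,\omega(h^{(t)})\le R(H_{m_0}),$$

where the price $\omega(h)$ of each nonconstant stump is of order $\log n$.

There is no constant to spare in this inequality. Raising the margins on a run $I$ by $2\alpha$ gains $2\eta|I|\alpha$ in the linear part of the loss, and lemma 2 charges the two enclosing stumps exactly that amount. The main task is to prove that these prices also suffice for all combinations of stumps on different axes.

**4.3 Consistency of Eta-Boost.** The following theorem is our main result. Its proof occupies appendix C.

**Theorem 2.** *Assume A1, and fix $0<\eta<1$. With high probability, eta-boost with rule G satisfies*

$$\sup_{m\ge(\log n)^C}\Delta(H_m)\le C\,\frac{(\log\log n)^3}{\log n}. \tag{4.1}$$

*With rule W, the same bound holds over $(\log n)^C\le m\le n^3/(\log n)^9$.*

The range for rule W extends far beyond the round at which Adaboost has overfitted in theorem 1.

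**Corollary 1.** *Suppose in addition that model 3.1 holds with an additive predictor. Then the bound of theorem 2 also holds for the $L^1$ error of $P_\eta(1|\cdot,H_m)$ and for the excess of the error rate of $\operatorname{sign}(H_m)$ over the Bayes error. For $d=1$, the additional assumption follows from A1.*

**Proof.** Expression 3.1 is a bounded Lipschitz function of $H(x)$, so the $L^1$ error is at most $C\Delta(H_m)$. The excess error of a plug-in classifier is at most twice the $L^1$ error. For the last claim, expression 3.1 takes every value in $(0,1)$, and every function of one variable is additive. ∎

The logarithmic rate is a property of the algorithm, as the next theorem shows. The proof is in appendix D.

**Theorem 3.** *Under the assumptions of theorem 2, with high probability eta-boost with rule G satisfies*

$$\limsup_{m\to\infty}\Delta(H_m)\ge\frac{c}{\log n}.$$

## 5 Illustrative Examples

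**Example 1.** Kanamori et al. (2007) draw $x$ uniformly from a square and use model 3.1 with the predictor $x_2-3\sin x_1$. Before outliers are added, this distribution satisfies A1 after rescaling. Eta-boost and robust eta-boost with the true $\eta$ share the same correct model. When they are run forever under rule G, the first is Bayes consistent by corollary 1, and the second is inconsistent by theorem 1.

**Example 2.** The assumption of noise cannot be dropped. Let $x$ be uniform on $[0,1]$, and divide this interval into consecutive parts of lengths $1-2\eta/5$, $\eta/5$, and $\eta/5$, with deterministic labels $1,-1,1$. With high probability, the three groups of samples are nonempty and their sizes satisfy $n_2+n_3<\eta n_1$.

Neither rule selects a stump that splits a group. Moving its threshold across the misclassified part of the group would increase the edge and lower the risk for every $\alpha>0$. Hence $H_m$ is constant on each group. Let $a_1,a_2,a_3$ be the corresponding values of $|r_i(H_m)|$.

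For $m\ge1$, the line search gives $\langle r(H_m),h^{(m)}\rangle=0$, and so

$$n_2a_2+n_3a_3\ge n_1a_1>\eta n_1>n_2+n_3.$$

Thus $a_2$ or $a_3$ exceeds $1=L_\eta'(0)$, and a whole group is misclassified. The error rate is at least $\eta/5-o(1)$ at every round, although the Bayes error is zero.

## 6 Conclusion

The linear term of eta-boost turns chance runs in the labels into an $\ell_1$ penalty. For greedy boosting of stumps on noisy data, this penalty prevents overfitting for all time, and the limiting error is $(\log n)^{-1+o(1)}$. The most B-robust transformation preserves the associated model but removes the penalty.

These results are asymptotic, and we make no claim for small samples. We have not determined whether rule W remains consistent beyond the range in theorem 2. We also do not know whether trees larger than stumps enjoy a similar effect.

## Appendix A: Proof of Lemma 1

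Additive functions form a closed subspace of $L^2([0,1]^d)$. The integrand $\sum_yq_yL_\eta(-yH)$ is strictly convex in $H$ and at least $ce^{|H|}-C$. The risk is therefore strictly convex, coercive, and, by Fatou's lemma, lower semicontinuous. It has a unique minimizer $H^*=\sum_kH_k^*$. Since $e^{\pm H^*}$ is integrable, Fubini's theorem shows that each $e^{\pm H_k^*}$ is integrable.

Fix all components except the $k$th, which we call $f$. Up to a constant, the risk equals

$$\int_0^1\big[a_+(t)e^{-f(t)}+a_-(t)e^{f(t)}-a_0(t)f(t)\big]\,dt.$$

Here $a_\pm$ is the integral of $(1-\eta)q_{\pm1}\exp(\mp\sum_{l\ne k}H_l^*)$ over the other coordinates, and $a_0$ is that of $\eta(q_1-q_{-1})$. These functions are Lipschitz continuous, and $a_\pm\ge c$. Pointwise minimization gives

$$e^{H_k^*}=\frac{a_0+\sqrt{a_0^2+4a_+a_-}}{2a_-}$$

almost everywhere, so $H_k^*$ is Lipschitz continuous. The pointwise first-order condition is the asserted conditional mean. ∎

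## Appendix B: Proof of Theorem 1

We first show that the iterates eventually separate the sample. Since $L$ is bounded from below and $R(H_m)\le R(0)$, all values $-y_iH_m(x_i)$ lie below some $z_0$ independent of $m$. The derivative $L'$ is positive and tends to zero at $-\infty$, so it is uniformly continuous on $(-\infty,z_0+1]$.

Consequently, for every $\varepsilon>0$ there is $a>0$ such that $g_m\ge\varepsilon$ implies $\delta_m\ge a\varepsilon/2$. Since $\sum_m\delta_m<\infty$, we have $g_m\to0$. By equation 2.1, all residuals tend to zero, so all margins tend to infinity.

For Adaboost, equation 2.1 gives $g_m\ge R(H_{m-1})/n$. The identity $R(H_m)^2=R(H_{m-1})^2-g_m^2$ then gives $R(H_m)\le ne^{-m/(2n^2)}$. This is less than one for $m>2n^2\log n$, which forces all margins to be positive.

It remains to bound the error of a separating combination of stumps. By symmetry, assume that $P(1|x)\ge1/2+c$ on an open box $T$. For some $\kappa>0$, with high probability a fixed closed box inside $T$ contains at least $2\kappa n$ negative samples.

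Call a sample crowded if another sample is within $\varepsilon/n$ of it on some axis. The number of crowded samples has mean at most $C\varepsilon n$, and it changes by at most $C$ when one sample is moved. For a small fixed $\varepsilon$, McDiarmid's inequality shows that it is at most $\kappa n$ with high probability. We obtain a set $J$ of at least $\kappa n$ negative samples whose cells have length at least $\varepsilon/(2n)$ and lie in the projections of $T$.

Let $H=\sum_kf_k$ be any separating combination of stumps. For each $k$, let $J_k$ consist of $\lfloor|J|/(2d)\rfloor$ members of $J$ with the smallest values of $f_k$. Some $i\in J$ belongs to no $J_k$. On each axis $k$, take the union of the cells of $J_k$. On the product of these unions, $H\le H(x_i)<0$. This product lies in $T$ and has volume at least $(\varepsilon\kappa/(8d))^d$, which proves the theorem. ∎

## Appendix C: Proof of Theorem 2

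We proceed through four propositions. The first collects properties of the sample. The second and third bound the penalized risk from below, and the fourth shows that the algorithm pays the penalty. Throughout, $L=L_\eta$, $n$ is large, and

$$\Lambda=\log n,\qquad s=\log\Lambda,\qquad\tau=s^3/\Lambda,\qquad D=s^2,\qquad b=\Lambda^2/s^4.$$

Divide each axis into $K=\lceil n/b\rceil$ equal intervals, closed on the left, called *bins*. By binomial tail bounds, the following *basic event* has high probability: all cells have length at most $C\Lambda/n$; each interval of length $u\ge\Lambda/n$ on an axis contains at most $Cnu$ samples; and every stump errs on at least $cn$ samples.

Let $p_k(t)$ be the probability of label $1$ given that the $k$th coordinate equals $t$. Put

$$\pi_k=\max\{p_k,1-p_k\},\qquad\lambda_k(t)=\frac{\Lambda}{\log(1/\pi_k(t))},\qquad\lambda_{k,j}=\lambda_k(t_{k,j}).$$

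Then $\Lambda/\log2\le\lambda_k\le C\Lambda$, and $\lambda_k$ has Lipschitz constant at most $C\Lambda$.

Let $r_i^*=r_i(H^*)$. Divide $[0,1]^d$ into cubes of side $1/\lceil\Lambda\rceil$, and define $\tilde r_i$ like $r_i^*$, with $x_i$ replaced by the center of its cube. Then $|\tilde r_i-r_i^*|\le\tau/2$.

For a set $I$ with $n_+$ positive and $n_-$ negative samples, define its score by

$$\operatorname{sc}(I)=\max\{n_+-Dn_-/2,\ n_--Dn_+/2\}.$$

A segment $I=(j',j]$ on axis $k$ is called

- *short* if $|I|\le\Lambda^3$;
- *critical* if it is short and $\operatorname{sc}(I)>0.8\lambda_{k,j}$;
- *unbalanced* if $|\sum_{i\in I}\tilde r_i|>\tau|I|+\eta\Lambda/2$.

Let $\mathcal Z_k$ be the union of the bins that meet $[t_{k,j'},t_{k,j}]$ for some critical segment $(j',j]$. The other bins, and the nonconstant stumps with thresholds in them, are called *free*.

Let $Z_k$ be the set of samples whose $k$th coordinate lies in $\mathcal Z_k$. Let $B_k$ be the union of $Z_k$ and all unbalanced segments on axis $k$. Put $Z=\bigcup_kZ_k$ and $B=\bigcup_kB_k$.

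**Proposition 1.** *With high probability, the following statements hold for every axis $k$.*

*(a) For every $j$, there is a run of length at least $\lambda_{k,j}-D/8$ whose ranks are within $n/\Lambda^5$ of $j$.*

*(b) Every short segment $(j',j]$ has score at most $\lambda_{k,j}+D/4$.*

*(c) Every unbalanced segment $(j',j]$ is short and has $0<j'<j<n$. Also, $|\sum_{i=1}^n\tilde r_i|\le\tau n$.*

*(d) The length of $\mathcal Z_k$ is at most $n^{-3/4}$, and $|B_k|\le ne^{-cs^3}$.*

*(e) For $l\ne k$, the sets $Z_k$ and $Z_l$ are disjoint, and each bin on axis $k$ contains at most $C\Lambda/s^3$ members of $B_l$.*

*(f) If $\phi=\sum_l\phi_l$ is additive, each $\phi_l$ is constant on bins, and $\int\phi_l=0$ for $l\ge2$, then $\sum_i|\phi(x_i)|\ge cn\sum_l\int|\phi_l|$.*

**Proof.** For (a) through (d), condition on the $k$th coordinates, assumed to satisfy the basic event. The samples remain independent, and their label probabilities are given by $p_k$.

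(a) In the stated range of ranks, $p_k$ varies by $O(\Lambda^{-4})$. A segment of length $\lceil\lambda_{k,j}-D/8\rceil$ there is a run with probability at least $ce^{cD}/n\ge\Lambda^9/n$. The range contains $cn/\Lambda^6$ disjoint segments of this length. The failure probability for each $j$ is thus at most $e^{-c\Lambda^3}$.

(b) Suppose that the labels in a set $I$ are independent, with probabilities $p_k(t)+O(\Lambda^5/n)$ of being positive. For $\vartheta=(\Lambda-1)/\lambda_k(t)$,

$$\big(\pi_k(t)+O(\Lambda^5/n)\big)e^{\vartheta}+e^{-\vartheta D/2}\le1-c/\Lambda+o(1/\Lambda)\le1.$$

The exponential Markov inequality, applied to both terms of the score, gives

$$\Pr\{\operatorname{sc}(I)\ge u\}\le2\exp\{-u(\Lambda-1)/\lambda_k(t)\}. \tag{C.1}$$

Each of the at most $n\Lambda^3$ short segments therefore violates (b) with probability at most $Ce^{-cs^2}/n$. The sum of these probabilities tends to zero.

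(c) The $r_i^*$ are bounded and conditionally centered by lemma 1. Hoeffding's inequality shows that $I$ is unbalanced with probability at most $2\exp(-c\tau^2|I|-cs^3)$. Summing over the segments that are not short, and over the short segments touching an end, gives $o(1)$. The bound on the full sum also follows from Hoeffding's inequality.

(d) By equation C.1, the expected number of critical segments is at most $Cn^{0.2}\Lambda^3$. Each contributes at most $C\Lambda^4/n$ to the length of $\mathcal Z_k$ and at most $C\Lambda^4$ samples to $Z_k$. The expected number of samples in short unbalanced segments is at most $2n\Lambda^6e^{-cs^3}$. Markov's inequality gives (d).

(e) Condition on all labels, all $l$th coordinates, and the cubes containing the samples. This determines $B_l$. The $k$th coordinates remain independent, with densities at most $C\Lambda$. When (d) holds for $l$, a given bin contains at least $J$ members of $B_l$ with probability at most $(C\Lambda be^{-cs^3})^J$. This is below $n^{-2}$ for $J=\lceil C\Lambda/s^3\rceil$ with $C$ large enough.

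For disjointness, condition only on $x_1$. Let $A$ and $A'$ be the sets of samples within $\Lambda^5/n$ of $x_1$ on axes $k$ and $l$, respectively. On the basic event, they have at most $C\Lambda^5$ members, and $1\in Z_k\cap Z_l$ implies that each contains a critical segment on its axis. The probability that $|A\cap A'|>2$ is at most $C\Lambda^{20}/n^2$.

Reveal $A$, $A'$, the $k$th coordinates in $A$, and the $l$th coordinates in $A'$. The labels remain independent. In $A\setminus A'$ they are positive with probability $p_k(x_{1k})+O(\Lambda^5/n)$, and the analogous statement holds in $A'\setminus A$. Deleting at most two common samples lowers each score by at most two and makes the two scores independent. By equation C.1, a given pair of segments is therefore critical with probability at most $Cn^{-1.6}$.

There are at most $C\Lambda^{20}$ pairs. The probability that the basic event holds and $1\in Z_k\cap Z_l$ is thus $o(1/n)$, and a union bound over the samples finishes (e).

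(f) Normalize so that $\sum_l\int|\phi_l|=1$. Integrating out all but one coordinate shows that $\int|\phi_l|\le2\int|\phi|$ for each $l$. Hence $\mathbb E|\phi(x)|\ge c$.

Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, theorem 4.12), followed by Bernstein's inequality, give

$$\mathbb E\sup_\phi\Big|\frac1n\sum_i|\phi(x_i)|-\mathbb E|\phi(x)|\Big|\le\frac{4K}{n}\,\mathbb E\max_{l,Q}\Big|\sum_{i:\,x_{il}\in Q}\epsilon_i\Big|\le C\sqrt{\Lambda/b},$$

where $Q$ ranges over the bins. The right side tends to zero. ∎

The rest of this appendix is deterministic, given the basic event and proposition 1.

For a nonconstant stump $h=\pm h_{k,j}$, let $\nu(h)$ be the greatest length of a run on axis $k$ for which $h$ is an enclosing stump, or zero if there is none. Define the prices

$$\omega(h)=\eta\max\{\nu(h),\ \lambda_{k,j}-D/6\},\qquad\omega(\pm1)=0.$$

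By proposition 1(b), $\omega\le C\Lambda$. Fix a constant $\eta'$ with $\eta<\eta'\le1.1\eta$ and $\eta'<\min_{x,y}L'(-yH^*(x))$.

The next proposition constructs residuals whose partial sums stay in a tube, as in the duality for total variation penalties (Mammen & van de Geer, 1997; Davies & Kovac, 2001).

**Proposition 2.** *For each $k$, there is $v^k\in\mathbb R^n$ with $\sum_iv_i^k=0$ and*

$$|v_i^k-\tilde r_i|\le\tau\ \ (i\notin B_k),\qquad y_iv_i^k\in[\eta',D]\ \ (i\in B_k\setminus Z_k),\qquad y_iv_i^k\in[\eta,D]\ \ (i\in Z_k).$$

*Every stump $h$ on axis $k$ satisfies $\langle v^k,h\rangle\le\omega(h)$. If $h$ is free, then $\langle v^k,h\rangle\le\omega(h)-c\Lambda$.*

**Proof.** Index the samples by rank on axis $k$, and let $[a_i,a_i']$ be the interval allowed for $v_i^k$. It always contains $[\tilde r_i-\tau,\tilde r_i+\tau]$.

Put $U_0^\pm=U_n^\pm=0$. For $0<j<n$, put $U_j^\pm=0.45\eta\lambda_{k,j}$ if $h_{k,j}$ is free, and $U_j^\pm=\omega(\pm h_{k,j})/2$ otherwise. In both cases,

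$$U_j^\pm\ge0.45\eta\lambda_{k,j}>\eta\Lambda/2.$$

It suffices to find partial sums $S_j\in[-U_j^-,U_j^+]$ with increments in $[a_j,a_j']$, because then $\langle v^k,h_{k,j}\rangle=2S_j$. Such sums exist if every segment $I=(j',j]$ satisfies

$$\sum_{i\in I}a_i\le U_j^++U_{j'}^-,\qquad\sum_{i\in I}a_i'\ge-U_j^--U_{j'}^+. \tag{C.2}$$

Indeed, by induction on $j$, the attainable values of $S_j$ form the interval with ends

$$\max_{j'\le j}\Big(-U_{j'}^-+\sum_{j'<i\le j}a_i\Big),\qquad\min_{j'\le j}\Big(U_{j'}^++\sum_{j'<i\le j}a_i'\Big),$$

and equation C.2 keeps this interval nonempty at each step.

We verify the first inequality; the second follows by exchanging the labels. For the whole sample, it follows from proposition 1(c). For any other segment that is not unbalanced, the left side is at most $\eta\Lambda/2$, which suffices.

Now let $I$ be unbalanced. It is short, lies in $B_k$, and touches neither end, and $\lambda_{k,j'}=\lambda_{k,j}+o(1)$. There are three cases.

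1. If $I$ is not critical, the left side is at most $\eta'n_+-Dn_-\le\eta'\operatorname{sc}(I)\le0.88\eta\lambda_{k,j}$. The right side is at least $0.9\eta\lambda_{k,j}-o(1)$.
2. If $I$ is critical and $n_-\ge1$, the left side equals $\eta n_+-Dn_-$. By proposition 1(b), this is at most $\eta(\lambda_{k,j}-D/4)$. Neither end is free, so the right side is at least $\eta(\lambda_{k,j}-D/6)-o(1)$.
3. If $I$ is critical and $n_-=0$, the left side equals $\eta|I|$. The stumps $h_{k,j}$ and $-h_{k,j'}$ enclose $I$ and are not free, so each term on the right is at least $\eta|I|/2$. ∎

Let $H^\circ$ be obtained from $H^*$ by replacing each component, on each cell, by its value at the sample in that cell. Then $H^\circ=H^*$ on the sample, and $|H^\circ-H^*|\le C\Lambda/n$ everywhere. Moreover, $H^\circ$ is a combination of stumps whose absolute coefficients sum to at most a constant $A_0\ge1$.

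Consider any $H=H^\circ+f$, where $f=\sum_h\beta_hh$ with $\beta_h\ge0$. Put

$$u_i=y_if(x_i),\qquad w_i=(1-\eta)e^{-y_iH(x_i)},\qquad\psi(u)=e^{-u}-1+u,$$

$$\Omega=\sum_h\beta_h\omega(h),\qquad V=\sum_{h\text{ free}}\beta_h,\qquad N=\sum_{i\notin Z}|u_i|,$$

$$E=\sum_{i\notin B}\psi(u_i)+\sum_{i\in B}w_i+\sum_{i\in B\setminus Z}|u_i|+\Lambda V.$$

For $0<\theta\le1/2$, we have $\theta|u|\le\psi(u)+\theta^2$. Also, $e^{-u}\le3(\psi(u)+1)$. Therefore

$$\theta N\le E+n\theta^2,\qquad\sum_iw_i\le C(E+n). \tag{C.3}$$

**Proposition 3.** *Every such representation satisfies*

$$cE\le R(H)-R(H^\circ)+\Omega+Cn\tau^2, \tag{C.4}$$

$$\Delta(H)\le C(N+bV)/n+Cn^{-3/4}. \tag{C.5}$$

**Proof.** Write $f=\sum_kf_k$, where $f_k$ collects the stumps on axis $k$. Distribute the constants so that $f_k$ has integral zero over the free bins for $k\ge2$. Let $\phi_k$ equal the average of $f_k$ on each free bin and zero elsewhere. Put $\phi=\sum_k\phi_k$ and $F=\sum_k\int|\phi_k|$.

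The oscillations of the $f_k$ on the free bins sum to at most $2V$, and each bin contains at most $Cb$ samples. Hence

$$\sum_{i\notin Z}|\phi(x_i)|\le N+CbV.$$

If $i\in Z$ and $\phi_k(x_{ik})\ne0$, then $i\in B_l$ for some $l\ne k$. Proposition 1(e) therefore gives

$$\sum_{i\in Z}|\phi(x_i)|\le C(\Lambda/s^3)KF=o(n)F.$$

Combining these bounds with proposition 1(f), we obtain

$$nF\le C(N+bV). \tag{C.6}$$

By proposition 1(d), $\int\min\{1,|f|\}\le dn^{-3/4}+F+2bV/n$. This proves equation C.5.

Next, we merge the vectors $v^k$ into one vector $v$:

- For $i\in Z_k$, put $v_i=v_i^k$. This is unambiguous because the $Z_k$ are disjoint.
- For $i\in B\setminus Z$, put $v_i=v_i^k$ for some $k$ with $i\in B_k$.
- For $i\notin B$, put $v_i=r_i^*$.

The difference $v-v^k$ vanishes on $Z_k$. Its entries are at most $2\tau$ in absolute value outside $\bigcup_{l\ne k}B_l$, and at most $2D$ inside that set. Its absolute sum over a free bin on axis $k$ is thus at most

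$$C\tau b+CD\Lambda/s^3\le C\Lambda/s.$$

Since $\tau b=\Lambda/s$, equation C.6 yields

$$\sum_k\langle v-v^k,f_k\rangle\le\frac{C\Lambda}{s}(KF+2V)\le C\tau N+\frac{C\Lambda}{s}V.$$

Proposition 2 gives $\sum_k\langle v^k,f_k\rangle\le\Omega-c\Lambda V$. As $s\to\infty$, it follows that

$$\langle v,f\rangle\le\Omega-c\Lambda V+C\tau N. \tag{C.7}$$

Finally, put $w_i^*=y_ir_i^*-\eta\in[c,C]$, so that $w_i=w_i^*e^{-u_i}$. Then

$$R(H)-R(H^\circ)+\langle v,f\rangle=\sum_i\big[w_i-w_i^*+(y_iv_i-\eta)u_i\big].$$

For $i\notin B$, the summand is $w_i^*\psi(u_i)$. For $i\in B$, it is at least

$$w_i/2+c|u_i|\mathbf 1\{i\notin Z\}-CD^2.$$

For $u_i\ge0$, this follows from the lower bounds on $y_iv_i$. For $u_i<0$, it follows from $w_i/2\ge cu_i^2\ge(D+1)|u_i|-CD^2$.

Since $D^2|B|\le n\tau^2$, equation C.7 now gives

$$cE\le R(H)-R(H^\circ)+\Omega+C\tau N+Cn\tau^2.$$

Apply equation C.3 with $\theta$ a sufficiently large constant multiple of $\tau$. This absorbs the term $C\tau N$ and proves equation C.4. ∎

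We apply proposition 3 to $H_m$ with the representation formed by the boosting steps and the stumps of $-H^\circ$. For this representation,

$$\Omega\le\sum_{t\le m}\alpha_t\omega(h^{(t)})+C\Lambda.$$

Let $M=\infty$ for rule G and $M=n^3/\Lambda^9$ for rule W.

**Proposition 4.** *For every round $m\le M$,*

$$\delta_m\ge c\max\{n\alpha_m^2,\ g_m^2/n,\ g_m\alpha_m\},\qquad\alpha_m\le Cg_m/n\le C. \tag{C.8}$$

*Moreover, for $0\le m_0\le m$,*

$$R(H_m)+\sum_{m_0<t\le m}\alpha_t\omega(h^{(t)})\le R(H_{m_0})+n\tau^2. \tag{C.9}$$

**Proof.** Put $\chi=0$ for rule G and $\chi=1$ for rule W. In every round $t$,

$$R(H_t)\le R(H_{t-1}+\alpha h)+\chi n\alpha^3\qquad(h\in\mathcal H,\ 0\le\alpha\le1). \tag{C.10}$$

For rule G this holds by definition. For rule W it follows by comparing $h$ with $h^{(t)}$ in the identity

$$R(H+\alpha h)-R(H)=(\cosh\alpha-1)\sum_iw_i-\langle r(H),h\rangle\sinh\alpha+\eta(\sinh\alpha-\alpha)\sum_iy_ih(x_i).$$

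We now use induction on $m$. Equation C.9 is trivial for $m=0$. Suppose that the proposition holds before round $m$. Equation C.9 with $m_0=0$ and equation C.4 give $E\le Cn$ for $H_{m-1}$, with a constant independent of $m$. By equation C.3, $N\le Cn$ and $\sum_iw_i\le Cn$. In particular, $g_m\le Cn$.

Every stump is right on at least $cn$ samples and wrong on at least $cn$ samples. Since $|Z|=o(n)$ and $N\le Cn$, a fixed fraction of each group satisfies $|H_{m-1}(x_i)|\le C$. The sums $W_+$ and $W_-$ of $w_i$ over the two groups therefore lie in $[cn,Cn]$.

The second derivative of the risk along the stump is $W_+e^{-\alpha}+W_-e^\alpha$. It is at least $cn$ everywhere and at most $Cn$ on $[0,1]$. The lower bound gives $\delta_m\ge cn\alpha_m^2$. The upper bound, applied to a stump of largest edge, gives $\delta_m\ge cg_m^2/n$. Their geometric mean gives $\delta_m\ge cg_m\alpha_m$. Convexity gives $\delta_m\le g_m\alpha_m$, and hence $\alpha_m\le Cg_m/n$. This proves equation C.8.

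We next claim that, for every $t\le m$,

$$\delta_t+\delta_{t+1}\ge2\alpha_t\omega(h^{(t)})-C\chi\Lambda^6/n^2,\qquad\delta_t\ge2\alpha_t\omega(h^{(t)})-1. \tag{C.11}$$

Write $H=H_{t-1}$, $h=h^{(t)}$, and $\alpha=\alpha_t$. The claim is trivial for constant $h$, so let $h=\pm h_{k,j}$ with $0<j<n$. If $g_t\ge\Lambda^2$, then $\delta_t\ge c\Lambda^2\alpha\ge2\alpha\omega(h)$, and both inequalities hold.

Suppose that $g_t<\Lambda^2$. Then $\alpha\le C\Lambda^2/n$, which gives the second inequality. The proof of lemma 2, with equation C.10, gives

$$\delta_t+\delta_{t+1}\ge2\eta\nu(h)\alpha-\chi n\alpha^3.$$

To treat the other term in $\omega(h)$, take the run $I$ supplied by proposition 1(a). Name its enclosing stumps $h'$ and $h''$ so that $h'=h=-h''$ on all but $Cn/\Lambda^5$ samples. Applying equation C.10 in rounds $t$ and $t+1$ gives

$$\delta_t+\delta_{t+1}+2\chi n\alpha^3\ge R(H)-R(H+\alpha h')+R(H+\alpha h)-R(H+\alpha h+\alpha h'').$$

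A sample with $h'=h=-h''$ contributes exactly zero to the right side. By Taylor's formula, any other sample contributes

$$\alpha\,r_i(H)(h'+h'')(x_i)+O(\alpha^2w_i).$$

The linear terms sum to at least $2\eta|I|\alpha$. Equation 2.1 gives $w_i\le g_t<\Lambda^2$, so the remainders sum to $O(\alpha^2n/\Lambda^3)=O(\alpha/\Lambda)$. Since $|I|\ge\lambda_{k,j}-D/8$, the right side is at least $2\eta(\lambda_{k,j}-D/6)\alpha$. This proves equation C.11.

For $m_0<m$, sum the first inequality of equation C.11 over $m_0<t<m$, and add the second for $t=m$. Each $\delta_t$ occurs at most twice, so

$$\sum_{m_0<t\le m}\alpha_t\omega(h^{(t)})\le R(H_{m_0})-R(H_m)+1+C\chi m\Lambda^6/n^2.$$

For $m\le M$, the last two terms total at most $1+Cn/\Lambda^3\le n\tau^2$. This completes the induction. ∎

**Proof of Theorem 2.** We first locate an early round with small risk, by an argument familiar from greedy approximation and Adaboost (DeVore & Temlyakov, 1996; Mukherjee, Rudin, & Schapire, 2013). Put

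$$\Gamma_m=R(H_m)-R(H^\circ),\qquad A_m=A_0+\sum_{t\le m}\alpha_t.$$

Convexity gives $\Gamma_{m-1}\le g_mA_{m-1}$. By equation C.8, there is a constant $c_1>0$ such that, while $\Gamma_{m-1}>0$,

$$\Gamma_m\le\Gamma_{m-1}\Big(1-\frac{c_1\alpha_m}{A_{m-1}}\Big)\le\Gamma_{m-1}\Big(\frac{A_{m-1}}{A_m}\Big)^{c_1}.$$

We have $\Gamma_0\le Cn$. As long as $\Gamma_m>n\tau^2$, it follows that $A_m\le\Lambda^C$ and

$$\delta_{m+1}\ge\frac{c\,\Gamma_m^2}{nA_m^2}\ge n\Lambda^{-C}.$$

Hence the first $m_0$ with $\Gamma_{m_0}\le n\tau^2$ satisfies $m_0\le\Lambda^C$ and $A_{m_0}\le\Lambda^C$.

For every round $m$ with $m_0\le m\le M$, equation C.9 gives

$$\Gamma_m+\Omega\le2n\tau^2+C\Lambda A_{m_0}\le3n\tau^2.$$

By equation C.4,

$$E\le Cn\tau^2. \tag{C.12}$$

Equation C.3 with $\theta=\tau$ gives $N\le Cn\tau$. Also, $bV\le bE/\Lambda\le Cn\tau$. Equation C.5 now yields $\Delta(H_m)\le C\tau$. ∎

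## Appendix D: Proof of Theorem 3

We keep the notation and events of appendix C. Since $E\ge0$, equation C.4 gives

$$\sum_{t\le m}\delta_t\le Cn+C\Lambda\sum_{t\le m}\alpha_t.$$

By equation C.8, there is a constant $C_0$ such that

$$\sum_{t\le m}g_t^2\le Cn^2+C_0\Lambda\sum_{t\le m}g_t$$

for all $m$. Therefore $g(H_m)\le2C_0\Lambda$ for infinitely many $m$. We bound the error from below at each such $m\ge m_0$.

On the first axis, take $\lfloor n/q\rfloor$ consecutive segments of length $q=\lceil(8C_0\Lambda/\eta)^2\rceil$. Given the first coordinates, the $r_i^*$ are independent, centered, and bounded, with variances at least $\eta^2$. By the Berry–Esseen theorem, each segment satisfies

$$\Big|\sum_{i\in I}r_i^*\Big|\ge\eta\sqrt q/2\ge4C_0\Lambda$$

with probability at least $1/2$. With high probability, at least a third of the segments do so. Comparing with equation 2.1, we obtain

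$$\sum_i|r_i(H_m)-r_i^*|\ge cn/\Lambda.$$

The samples in $B$ contribute at most $C\Lambda|B|=o(n/\Lambda)$. For the others,

$$|r_i(H_m)-r_i^*|=w_i^*|e^{-u_i}-1|\le C\psi(u_i)+C\min\{1,|u_i|\}.$$

By equation C.12, the terms $\psi(u_i)$ also sum to $o(n/\Lambda)$. With $f=H_m-H^\circ$ and $\zeta=\min\{1,|f|\}$, we conclude that

$$\sum_{i\notin Z}\zeta(x_i)\ge cn/\Lambda. \tag{D.1}$$

It remains to pass from the sample to the integral $\varepsilon=\int\zeta$. Let $\zeta_k$ be the integral of $\zeta$ over all coordinates except the $k$th. For two points $x$ and $z$, let $z^{[k]}$ be $z$ with its $k$th coordinate replaced by that of $x$. Additivity gives

$$f(x)=\sum_kf(z^{[k]})-(d-1)f(z).$$

Since $\min\{1,|\cdot|\}$ is subadditive, integration over $z$ yields

$$\zeta(x_i)\le\sum_k\zeta_k(x_{ik})+(d-1)\varepsilon.$$

Divide each free bin into intervals with lengths between $\Lambda^{3/2}/n$ and $2\Lambda^{3/2}/n$. Each contains at most $C\Lambda^{3/2}$ samples. On each, $\zeta_k$ is at most its average plus the oscillation of $f_k$. Thus

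$$\sum_{i\notin Z}\zeta(x_i)\le Cn\varepsilon+C\Lambda^{3/2}V.$$

By equation C.12, the last term is $O(n\tau^2\Lambda^{1/2})=o(n/\Lambda)$. Equation D.1 gives $\varepsilon\ge c/\Lambda$. Since $|H^\circ-H^*|\le C\Lambda/n$, we have $\Delta(H_m)\ge c/\Lambda$. ∎
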